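\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Short Proof of the Second-Order Inner Bound for Finite-State Markov ON-OFF Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Guo, Nakhleh, Hou, Kompella, and Kam on second-order wireless network optimization. The theorem concerns one access point with finite-state Markov ON-OFF channels. It says that the variance-weighted-deficit policy meets any targets for the means and temporal variances of deliveries that satisfy the known outer bound, provided that the target variances are positive and the rate constraint of every nonempty proper subset of clients is strict. Our proof consists of one deterministic inequality, obtained from a chord of a parabola, and one Chernoff bound for the channels. It needs no drift analysis of the deficits, no comparison policy, and no recurrence theorem. Under the same assumptions, it also shows that each client receives a fixed share of the total channel fluctuation over $T$ slots, up to an error of $O(\log T)$.
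\end{abstract}

\section{Introduction}

Two kinds of guarantees are asked of a wireless scheduler. The traditional kind concerns long-run delivery rates. The more recent kind, motivated by metrics such as age-of-information (AoI), concerns the regularity of deliveries. Guo et al.~\cite{guo22} address both by assigning each client a target mean and a target temporal variance. For an access point (AP) with finite-state Markov ON-OFF channels, they derive necessary conditions on these targets. Their main theorem shows that the conditions are also sufficient when the target variances are positive and the rate constraints of all nonempty proper subsets are strict. Moreover, the targets are then met by a greedy rule, the variance-weighted-deficit (VWD) policy.

The rule takes one line to state, but its analysis is much longer. The proofs that we know, in \cite{guo22} and in its extended version \cite{guo24}, treat the deficits and the channels together as a Markov process with infinitely many states. They bound the multi-slot drift of a quadratic Lyapunov function, compare VWD with a second policy, sum by parts over the sorted deficits, and invoke the Foster-Lyapunov theorem. How much of this does the result require?

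We show that all of these steps can be avoided by treating the scheduler and the channels separately. For each set of clients, plot its centered deficit against its share of the total weight, and draw the lowest parabola $Mx(1-x)$ that stays above all these points up to time $T$. Whenever VWD passes over a set that it could have served, the point of that set lies under a chord of the parabola. Its distance from the parabola is then at least a constant multiple of $M$. Some set does reach the parabola, and only an unfavorable stretch of channel states can carry it that far. This bounds $M$ by a quantity that depends on the channels alone, and a Chernoff bound shows that this quantity is $O(\log T)$.

The argument proves Theorems 3 and 4 of \cite{guo22} for the same policy and under the same conditions. Ties may be broken in any way, and the targets may be irrational, a case that the recurrence lemma of \cite{guo24} excludes.

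Section~\ref{sec:model} sets up the model, and Section~\ref{sec:outer} recalls the outer bound. Section~\ref{sec:inner} states the main theorem and contains its entire proof. Section~\ref{sec:related} discusses earlier work and the sources of our ideas, and Section~\ref{sec:conclusion} gives a summary.

\section{System Model and Second-Order Capacity Region}
\label{sec:model}

We use the model of \cite{guo22}. The set of clients is $\cN=\{1,\dots,N\}$, and the slots are $t=1,2,\dots$. Write $X_i(t)=1$ if the channel of client $i$ is ON in slot $t$, and $X_i(t)=0$ otherwise. The vector of channel states is a function of a time-homogeneous Markov chain $Y(t)$ with finitely many states. Different channels may be dependent. The AP serves exactly one ON client in every slot that has one. Write $Z_i(t)=1$ if it serves client $i$ in slot $t$, and $Z_i(t)=0$ otherwise.

A process $W(t)$ has \emph{mean} $a$ if $\frac1T\sum_{t=1}^TW(t)$ converges to the constant $a$ almost surely. Its \emph{temporal variance} is defined through
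\begin{equation}
  \widehat W(T):=\frac{1}{\sqrt T}\sum_{t=1}^T\big(W(t)-a\big).
\end{equation}
In \cite{guo22}, it is the second moment of the limit in distribution of $\widehat W(T)$. In \cite{guo24}, it is $\lim_{T\to\infty}E[\widehat W(T)^2]$. We prove all statements under both conventions.

For $S\subseteq\cN$, let $X_S(t)$ be $1$ if some client of $S$ is ON in slot $t$, and $0$ otherwise. As in \cite{guo22}, each $X_S$ has a mean $m_S$ and a temporal variance $v_S^2$. This is automatic when $Y$ is irreducible. We discard the states that $Y$ visits with probability zero. By the Markov property, $X_S$ then has mean $m_S$ from every starting state. For $S=\cN$ we drop the subscript and write $X$, $m$, and $v^2$. The symbols $v$ and $\sigma_i$ denote nonnegative square roots.

\begin{definition}[\cite{guo22}]
The targets $\{(\mu_i,\sigma_i^2)\}_{i\in\cN}$ belong to the \emph{second-order capacity region} if some scheduling policy gives every $Z_i$ mean $\mu_i$ and temporal variance at most $\sigma_i^2$. $\Box$
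\end{definition}

\section{The Outer Bound}
\label{sec:outer}

The following necessary conditions, and the argument for them, are from \cite[Theorem 2]{guo22}. We include them to complete the picture. They are not used in Section~\ref{sec:inner}.

\begin{theorem}\label{thm:outer}
All targets in the second-order capacity region satisfy $\mu_i\geq0$ for every $i$, $\sum_{i\in S}\mu_i\leq m_S$ for every $S$, $\sum_i\mu_i=m$, and $\sum_i\sigma_i\geq v$.
\end{theorem}
\begin{proof}
In each slot, $0\leq\sum_{i\in S}Z_i(t)\leq X_S(t)$ and $\sum_iZ_i(t)=X(t)$. Time averaging gives the conditions on the means. It follows that $\widehat X(T)=\sum_i\widehat Z_i(T)$, so the triangle inequality in $L^2$ gives $v\leq\sum_i\sigma_i$. Under the convention of \cite{guo22}, apply this inequality to a joint subsequential limit of the $\widehat Z_i(T)$, which exists by tightness.
\end{proof}

\section{A Sample-Path Proof of the Inner Bound}
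\label{sec:inner}

We now turn to the main theorem, \cite[Theorem 3]{guo22}. Call a set $S\subseteq\cN$ \emph{nontrivial} if it is neither empty nor equal to $\cN$.

\begin{theorem}\label{thm:inner}
In the model of Section~\ref{sec:model}, the targets $\{(\mu_i,\sigma_i^2)\}_{i\in\cN}$ belong to the second-order capacity region whenever
\begin{align}
  &\textstyle\sum_{i\in S}\mu_i<m_S\quad\text{for all nontrivial }S,\label{eq:strict}\\
  &\textstyle\sum_{i\in\cN}\mu_i=m,\label{eq:total}\\
  &\textstyle\sum_{i\in\cN}\sigma_i\geq v,\label{eq:var}\\
  &\mu_i\geq0\text{ and }\sigma_i>0\quad\text{for all }i.\label{eq:pos}
\end{align}
\end{theorem}

These are the conditions of Theorem~\ref{thm:outer}, except that (\ref{eq:strict}) is strict and each $\sigma_i$ is positive.

The policy that meets the targets is the VWD policy of \cite{guo22}. The \emph{deficit} of client $i$ is $d_i(t):=t\mu_i-\sum_{\tau=1}^tZ_i(\tau)$. In slot $t$, VWD serves an ON client that maximizes $d_i(t-1)/\sigma_i$, with any rule for ties. If $N=1$, then $Z_1=X$ and all claims are immediate, so let $N\geq2$.

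Define the \emph{share} and the \emph{centered deficit} of client $i$ by
\begin{equation*}
  w_i:=\frac{\sigma_i}{\sum_j\sigma_j},\qquad
  r_i(t):=d_i(t)-w_i\sum_jd_j(t).
\end{equation*}
Put $w_S:=\sum_{i\in S}w_i$, $r_S(t):=\sum_{i\in S}r_i(t)$, and $w_{\min}:=\min_iw_i$. Then $w_\cN=1$ and $r_\cN(t)=0$. Ranking clients by $d_i/\sigma_i$ is the same as ranking them by $r_i/w_i$. From (\ref{eq:total}) and $\sum_jZ_j(t)=X(t)$, we get
\begin{equation}\label{eq:split}
  \sum_{t=1}^T\big(Z_i(t)-\mu_i\big)=w_i\sum_{t=1}^T\big(X(t)-m\big)-r_i(T).
\end{equation}
Our task is therefore to show that $r_i(T)$ is small.

Say that $S$ is \emph{bypassed} in a slot if $S$ has an ON client but a client outside $S$ is served. The indicator of this event is $X_S(t)-\sum_{i\in S}Z_i(t)$. Hence (\ref{eq:split}) gives
\begin{equation}\label{eq:step}
  r_S(t)-r_S(t-1)=\xi_S(t)+\mathbf 1\{S\text{ is bypassed at }t\},
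\end{equation}
where
\begin{equation*}
  \xi_S(t):=\sum_{i\in S}\mu_i-X_S(t)+w_S\big(X(t)-m\big).
\end{equation*}
Let
\begin{equation*}
  Q(T):=\max_{S,I}\ \sum_{\tau\in I}\xi_S(\tau)\geq0,
\end{equation*}
where $S$ ranges over the nontrivial sets and $I$ over the intervals in $\{1,\dots,T\}$, including the empty one. The quantity $Q(T)$ does not depend on the scheduling decisions. We first show that it controls every centered deficit.

\begin{lemma}\label{lem:path}
Assume (\ref{eq:total}) and (\ref{eq:pos}). Under VWD, for every sequence of channel states, every client $i$, and every $T\geq1$,
\begin{equation*}
  |r_i(T)|\leq\frac{1+Q(T)}{w_{\min}^2}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $h(x):=x(1-x)$. Choose a nontrivial $S$ and a time $t\in\{0,\dots,T\}$ that maximize $r_S(t)/h(w_S)$, and call the maximum $M$. Since all deficits start at zero, $M\geq0$. We have
\begin{equation}\label{eq:parabola}
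  r_U(\tau)\leq Mh(w_U)\quad\text{for all }U\subseteq\cN,\ 0\leq\tau\leq T,
\end{equation}
because both sides vanish when $U$ is $\emptyset$ or $\cN$. Taking $U$ to be a singleton or its complement shows that $\max_i|r_i(T)|\leq M$. It remains to prove $Mw_{\min}^2\leq1+Q(T)$.

If $S$ is not bypassed in any of the slots $1,\dots,t$, then (\ref{eq:step}) gives $Mw_{\min}^2\leq Mh(w_S)=r_S(t)\leq Q(T)$.

Otherwise, let $s\leq t$ be the last slot in which $S$ is bypassed. In that slot, VWD serves some $j\notin S$ while some $i\in S$ is ON. Thus $w_jr_i\leq w_ir_j$ at time $s-1$. At that time, using (\ref{eq:parabola}) in the second line,
\begin{align*}
  (w_i+w_j)\,r_S
  &\leq w_j\,r_{S\setminus\{i\}}+w_i\,r_{S\cup\{j\}}\\
  &\leq M\big[w_jh(w_S-w_i)+w_ih(w_S+w_j)\big]\\
  &=(w_i+w_j)\,M\big[h(w_S)-w_iw_j\big].
\end{align*}
The last line follows from $h(x+u)=h(x)+(1-2x)u-u^2$. Since $Mh(w_S)=r_S(t)$, we obtain
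\begin{align*}
  Mw_iw_j&\leq r_S(t)-r_S(s-1)\\
  &=1+\sum_{\tau=s}^t\xi_S(\tau)\leq1+Q(T),
\end{align*}
where the equality holds by (\ref{eq:step}) and the choice of $s$.
\end{proof}

Next we bound $Q(T)$. This is a standard Chernoff argument, which we give in full.

\begin{lemma}\label{lem:chernoff}
Assume (\ref{eq:strict}) and (\ref{eq:pos}). There are constants $\theta>0$ and $C\geq1$ such that $E[e^{\theta Q(T)}]\leq CT$ for all $T\geq1$.
\end{lemma}
\begin{proof}
For nontrivial $S$, $\xi_S(t)$ is a function of $Y(t)$ with $|\xi_S(t)|\leq2$. From every starting state, its time average converges almost surely to $\sum_{i\in S}\mu_i-m_S<0$. There are finitely many sets $S$ and states $y$. By bounded convergence, a single $k$ therefore makes $E[\sum_{\tau=1}^k\xi_S(\tau)\mid Y(1)=y]$ negative for all of them. This expectation is the derivative at $\theta=0$ of
\begin{equation*}
  \phi_{S,y}(\theta):=E\Big[e^{\theta\sum_{\tau=1}^k\xi_S(\tau)}\ \Big|\ Y(1)=y\Big],
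\end{equation*}
and $\phi_{S,y}(0)=1$. So we can fix $\theta>0$ and $\rho<1$ with $\phi_{S,y}(\theta)\leq\rho$ for all $S$ and $y$.

Split an interval $I$ of length $n$ into $\lfloor n/k\rfloor$ blocks of length $k$ and fewer than $k$ remaining slots. The remaining slots contribute a factor of at most $e^{2\theta k}$. Remove the blocks from last to first, each time conditioning on the chain up to the first slot of the block. This gives
\begin{equation*}
  E\Big[e^{\theta\sum_{\tau\in I}\xi_S(\tau)}\Big]\leq e^{2\theta k}\rho^{\lfloor n/k\rfloor}.
\end{equation*}
Summing over $S$, the $T$ starting slots, and all lengths $n\geq0$ proves the lemma with $C=2^Nke^{2\theta k}/(1-\rho)$.
\end{proof}

The two lemmas yield the following statement. It contains \cite[Theorem 4]{guo22} and implies Theorem~\ref{thm:inner}.

\begin{theorem}\label{thm:vwd}
In the model of Section~\ref{sec:model}, assume (\ref{eq:strict})--(\ref{eq:pos}). Under VWD, the error $r_i(T)$ in (\ref{eq:split}) is $O(\log T)$, both almost surely and in $L^2$. Every $Z_i$ has mean $\mu_i$ and temporal variance $w_i^2v^2\leq\sigma_i^2$.
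\end{theorem}
\begin{proof}
By Lemma~\ref{lem:chernoff} and Markov's inequality,
\begin{equation*}
  P\big(\theta Q(T)>\log(CT)+u\big)\leq e^{-u}\quad\text{for all }u\geq0.
\end{equation*}
Integrating this tail gives $\theta\|Q(T)\|_{L^2}\leq\log(CT)+\sqrt2$. Taking $u=2\log T$ and applying the Borel-Cantelli lemma gives $Q(T)=O(\log T)$ almost surely. Lemma~\ref{lem:path} transfers both bounds to $r_i(T)$.

Dividing (\ref{eq:split}) by $T$ now shows that $Z_i$ has mean $\mu_i$. Dividing it by $\sqrt T$ shows that $\widehat Z_i(T)-w_i\widehat X(T)\to0$ in $L^2$. Hence $\widehat Z_i(T)$ and $w_i\widehat X(T)$ have the same limit in distribution and the same limiting second moment. Under either convention, the temporal variance of $Z_i$ exists and equals $w_i^2v^2$. Finally, $w_iv\leq\sigma_i$ by (\ref{eq:var}).
\end{proof}

We end this section with a comment on positive recurrence. In \cite{guo22}, it is the intermediate step from which the means and the variances are derived. We neither use nor prove it, and in the sense of returning to a state it can fail under (\ref{eq:strict})--(\ref{eq:pos}). For example, take two clients that are always ON, an irrational $\mu_1\in(0,1)$, $\mu_2=1-\mu_1$, and $\sigma_1=\sigma_2=1$. Then $r_1(t)$ differs from $t\mu_1$ by an integer, so it never takes the same value twice. The recurrence lemma of the extended version \cite[Lemma 3]{guo24} assumes that all $\mu_i$ and $\sigma_i$ are rational. Theorem~\ref{thm:vwd} needs no such assumption.

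\section{Related Works}
\label{sec:related}

The model, the VWD policy, Theorems~\ref{thm:outer} and~\ref{thm:inner}, and the reduction of the problem to centered deficits are due to Guo et al.~\cite{guo22,guo24}. Wang and Hou carry the framework over to unreliable transmissions \cite{wang25} and to multiple channels \cite{wang26}. The achievability proof in \cite{wang26} again uses a quadratic Lyapunov function and the Foster-Lyapunov theorem. We do not treat those models.

The smallness of the centered deficits is a form of state space collapse. Stolyar \cite{stolyar04} establishes such a collapse for MaxWeight scheduling through fluid limits, and Eryilmaz and Srikant \cite{eryilmaz12} obtain it from drift conditions. Singh, Hou, and Kumar \cite{singh13} combine drift conditions with the Borel-Cantelli lemma to bound differences of weighted debts in several models with hard deadlines. Sharifnassab, Tsitsiklis, and Golestani \cite{sharif18} follow the same overall plan as we do: they prove a deterministic bound for weighted MaxWeight and then apply concentration to the input. Their bound covers multi-hop networks and rests on a sensitivity theorem for subgradient dynamical systems. Lemma~\ref{lem:path} is specific to one server with ON-OFF channels, which is what allows a direct proof.

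The closest combinatorial relative of VWD is the greedy rule for the carpool problem of Fagin and Williams \cite{fagin83}, analyzed further by Ajtai et al.~\cite{ajtai98} and Coppersmith et al.~\cite{coppersmith11}. We borrow from that line of work the idea of controlling a greedy rule through the total deficit of each group, with a bound that is concave in the size of the group. Bansal et al.~\cite{bansal26} use a related hierarchy of potentials for the largest discrepancies. Looking back to the last bypassed slot imitates the classical representation of a queue as a largest partial sum \cite{loynes62}. Our contribution is to combine these ideas in Lemma~\ref{lem:path}, which handles unequal weights and arbitrary channel sequences.

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof that VWD achieves the second-order inner bound (\ref{eq:strict})--(\ref{eq:pos}) over finite-state Markov ON-OFF channels. The selection rule of VWD enters the proof once, through a comparison of two clients in a single slot. The rest is a tail bound on partial sums of the channel process. The proof also identifies the temporal variance of every client and bounds the centered deficits by $O(\log T)$.

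\end{document}
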